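\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{On Investment-Consumption with Regime-Switching:\\
a Correction and a Short Proof for CRRA Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Pirvu and Zhang (2011) study an investor with power utility and a finite horizon whose market coefficients and discount rate are driven by a finite state Markov chain. Their main theorem obtains a subgame perfect strategy from an ODE system. As printed, the theorem is false: with two regimes it holds if and only if the discount rate never switches. We prove it for any finite number of regimes with a corrected ODE system, which for two regimes follows from equations in the same authors' later paper. The printed system is shown to be right when the discount rate is accumulated along the chain. The proof combines a concavity inequality with the budget constraint, conditioned on the path of the chain, and uses no partial differential equation. It also shows that a deviation of duration $\epsilon$ gains at most $O(\epsilon^2)$, uniformly over all deviations that keep wealth nonnegative.

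\section{Introduction}

In the investment-consumption problem of \cite{Mer69} the discount rate is constant, and an optimal plan stays optimal as time passes. Other forms of discounting destroy this property. For such cases \cite{EkePir} and \cite{EkeMboPir} developed subgame perfect strategies, from which a brief deviation brings no first order gain.

Pirvu and Zhang \cite{PZ11} let the market and the discount rate depend on a Markov chain. An investor in regime $i$ discounts the entire future at the rate $\rho_i$. Their main result, Theorem 3.3, asserts that it is subgame perfect to hold the Merton fraction of wealth in the stock and to consume at the rate $g(t,i)^{1/(\gamma-1)}$ per unit of wealth. Here $g(t,i)x^\gamma/\gamma$ is meant to be the value of that strategy, and $g$ is computed from an ODE system.

That system is incorrect, so the theorem cannot be proved as printed. It values the future after a jump from $i$ to $j$ at the rate $\rho_j$, while the investor in regime $i$ uses $\rho_i$. The later paper \cite{PZ14} of the same authors keeps the two valuations apart, and the idea of the repair is theirs. Theorem \ref{main} below is the assertion of \cite{PZ11} for the same market, criterion and range of $\gamma$, with the repaired system in place of the printed one. Corollary \ref{printed} determines when the printed version holds in the two-regime setting of \cite{PZ11}.

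The proofs in \cite{PZ11,PZ14} represent the continuation utilities by Feynman--Kac PDEs and derive an extended Hamilton--Jacobi--Bellman (HJB) system. They then apply It\^o's formula for Markov-modulated diffusions and pass to the limit in several error terms. The general theories of \cite{BKM,MeiYong,Wei} also work through extended or equilibrium HJB equations.

Our proof needs none of these steps. Along the candidate strategy, marginal utility is the state price density multiplied by a function of the path of the chain. The budget constraint remains true when that path is known, so we may use a Lagrange multiplier that depends on it. One concavity inequality then eliminates the deviation from the estimate altogether. What remains is the integral over $[t,t+\epsilon]$ of a bounded function of the chain, which is $O(\epsilon)$ unless the chain jumps. Since no limit is taken along the deviation, it need not satisfy any moment or continuity condition.

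The ingredients are classical. The budget constraint and the conjugate of the utility come from the martingale method of \cite{CoxHuang,KLS}. Upper bounds that reveal future randomness to the controller appear in \cite{BSS,Rogers}. Martingale and duality arguments are used in \cite{Ham} for a different solution concept, open-loop equilibrium, with utilities on the whole real line. Our ODE estimates follow the pattern of \cite{PZ11,PZ14}: first a lower bound, then Gronwall's inequality. What we add is the verification argument, its uniform bound, and the analysis of the printed statement.

Section 2 sets up the model and Section 3 states the theorem. Section 4 deals with the printed version. All proofs for power utility are in the Appendix, and the proof of the theorem is complete at the end of Appendix B.

\section{The Model}

\subsection{The Financial Market}

Fix a horizon $T<\infty$. Let $W$ be a Brownian motion, and let $J$ be an independent right-continuous Markov chain on a finite set $\cS$ with generator $\Lambda=[\lambda_{ij}]$. They generate the completed filtration $\{\cF_t\}$. The interest rate $r(t,j)$, the excess return $\mu(t,j)$ and the volatility $\sigma(t,j)>0$ are continuous in $t\in[0,T]$. We write $\theta\triangleq\mu/\sigma$.

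In formulas for processes, a function $f$ of time and regime is evaluated along the chain. In particular $\int_t^s f$ stands for $\int_t^s f(u,J(u))\,du$. The symbol $\E_t^{x,i}$ denotes expectation when the model starts at time $t$ with wealth $x>0$ in regime $i$.

\subsection{Investment-consumption strategies and wealth processes}

If the amount $\pi$ is held in the stock and consumption is $c$, wealth evolves by
\begin{equation}\label{wealth}
dX=(rX+\mu\pi-c)\,ds+\sigma\pi\,dW,\qquad X(t)=x.
\end{equation}

\begin{definition}
A progressively measurable pair $(\pi,c)$ is \emph{admissible} if, almost surely, $c\geq0$, $\int_t^T(c+\pi^2)\,ds<\infty$ and $X\geq0$ on $[t,T]$.
\end{definition}

Except in Section \ref{log}, the utility is $U(x)=x^\gamma/\gamma$ with $\gamma<1$ and $\gamma\neq0$. For $\gamma<0$ we put $U(0)=-\infty$.

Further moment conditions are imposed in \cite{PZ11}. Every strategy constructed below satisfies them, so all our results hold for that smaller class too.

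\subsection{The discount rate}

Fix real numbers $\rho_{ij}$, $i,j\in\cS$. An investor who decides at time $t$ in regime $i$ discounts time $s$ by
\[
D_i(t,s)\triangleq\exp\Big(-\int_t^s\rho_{iJ(u)}\,du\Big).
\]
Given positive rates $(\rho_i)_{i\in\cS}$, this notation covers two models at once:
\begin{itemize}
\item \emph{frozen} discounting, $\rho_{ij}=\rho_i$, which is the model of \cite{PZ11,PZ14};
\item \emph{accumulated} discounting, $\rho_{ij}=\rho_j$.
\end{itemize}

\subsection{The Risk Criterion}

The investor ranks admissible strategies by
\[
\Theta(t,x,i,\pi,c)\triangleq\E_t^{x,i}\Big[\int_t^TD_i(t,s)U(c(s))\,ds+D_i(t,T)U(X(T))\Big].
\]
This is well defined as an extended real number, because $U$ does not change sign.

\section{The Main Result}

\subsection{The subgame perfect trading strategies}

A \emph{consumption rate} is a continuous function $C:[0,T]\times\cS\to(0,\infty)$. The \emph{$C$-policy} is the feedback rule
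\begin{equation}\label{policy}
\pi(s)=\frac{\mu(s,J(s))}{(1-\gamma)\sigma^2(s,J(s))}\,X(s),\qquad c(s)=C(s,J(s))\,X(s).
\end{equation}
When it is followed on all of $[t,T]$, we denote the resulting processes by $\bar\pi,\bar c,\bar X$.

\begin{definition}\label{spe}
Given an admissible $(\pi,c)$, let $(\pi_\epsilon,c_\epsilon)$ follow $(\pi,c)$ on $[t,t+\epsilon]$ and the rule \eqref{policy} afterwards. The $C$-policy is \emph{subgame perfect} if
\[
\liminf_{\epsilon\downarrow0}\frac{\Theta(t,x,i,\bar\pi,\bar c)-\Theta(t,x,i,\pi_\epsilon,c_\epsilon)}{\epsilon}\geq0
\]
for all $t\in[0,T)$, $x>0$, $i\in\cS$ and all admissible $(\pi,c)$.
\end{definition}

This is Definition 3.1 of \cite{PZ11} as it is used in the proof there: after the deviation, the rule is applied to the new wealth. Remark \ref{open} discusses the other possible reading.

\subsection{The value function}

Put
\[
a(t,j)\triangleq\gamma r(t,j)+\frac{\gamma\,\theta^2(t,j)}{2(1-\gamma)}.
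\]
For a consumption rate $C$, let $(g_{ij})_{i,j\in\cS}$ be the solution of the linear system
\begin{equation}\label{ode}
g_{ij}'+\big[a(t,j)-\rho_{ij}-\gamma C(t,j)\big]g_{ij}+\sum_{k\in\cS}\lambda_{jk}g_{ik}+C(t,j)^\gamma=0,\qquad g_{ij}(T)=1.
\end{equation}
The first index says whose discounting is used, and the second is the current regime. Equating the marginal utility of consumption with the marginal value of wealth gives the condition
\begin{equation}\label{foc}
C(t,j)^{\gamma-1}=g_{jj}(t),\qquad t\in[0,T],\ j\in\cS.
\end{equation}

\begin{lemma}\label{value}
{\rm(i)} For every consumption rate $C$, the $C$-policy is admissible, each $g_{ij}$ is positive, and
\[
\E_t^{x,j}\Big[\int_t^TD_i(t,s)U(\bar c(s))\,ds+D_i(t,T)U(\bar X(T))\Big]=g_{ij}(t)U(x).
\]
{\rm(ii)} Exactly one consumption rate satisfies \eqref{ode}--\eqref{foc}.
\end{lemma}

See Appendix A for the proof.

\begin{theorem}\label{main}
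The $C$-policy is subgame perfect if and only if $C$ is the consumption rate that satisfies \eqref{ode}--\eqref{foc}. For this $C$ there is a constant $K$, depending only on the data of the model, such that
\begin{equation}\label{bound}
\Theta(t,x,i,\pi_\epsilon,c_\epsilon)-\Theta(t,x,i,\bar\pi,\bar c)\leq Kx^\gamma\epsilon^2
\end{equation}
for all $0\leq t<t+\epsilon\leq T$, $x>0$, $i\in\cS$ and all admissible $(\pi,c)$.
\end{theorem}

See Appendix B for the proof.

\begin{remark}
Take frozen discounting and the rate $C$ of the theorem. By Lemma \ref{value}, $v(t,x,i)=g_{ii}(t)U(x)$ is a value function in the sense of \cite[(3.13)--(3.15)]{PZ11}, and \eqref{policy} is the strategy (3.20) of that paper with $g(t,i)=g_{ii}(t)$. For two regimes, \eqref{ode}--\eqref{foc} also results from substituting $g_{ij}(t)U(x)$ into the PDEs (3.20)--(3.21) of \cite{PZ14}. The ODE (4.37) in the arXiv version of \cite{PZ14} differs from it: for $i\neq j$ it has $(1-\gamma)Cg_{ij}$ where the substitution gives $C^\gamma-\gamma Cg_{ij}$.
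\end{remark}

\subsection{Logarithmic Utility}\label{log}

Theorem \ref{main} also holds for $U=\log$ and $\gamma=0$. Three points in the proof change.
\begin{itemize}
\item The criterion is well defined in $[-\infty,\infty)$, by \eqref{budget} and the inequality $\log z\leq Hz-\log H$.
\item The value in Lemma \ref{value}(i) is $g_{ij}(t)\log x+l_{ij}(t)$, where $l_{ij}(t)$ is the finite value at $x=1$. This last term cancels in \eqref{gain}.
\item In \eqref{young} one has $\phi(R)=R-1-\log R$.
\end{itemize}
Under frozen discounting, \eqref{ode}--\eqref{foc} then gives
\[
\frac1{C(t,i)}=\int_t^Te^{-\rho_i(s-t)}\,ds+e^{-\rho_i(T-t)}.
\]
For $t<T$ the consumption rate is therefore higher in a regime with a higher discount rate. So the conclusion of \cite[Lemma 3.5]{PZ11} survives the correction.

\section{Frozen versus Accumulated Discounting}

Theorem 3.3 of \cite{PZ11} claims that, under frozen discounting, the $\hat C$-policy is subgame perfect, where $\hat C(t,j)=\hat g_j(t)^{1/(\gamma-1)}$ and
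\begin{equation}\label{old}
\hat g_j'+[a(t,j)-\rho_j]\hat g_j+\sum_{k\in\cS}\lambda_{jk}\hat g_k+(1-\gamma)\hat g_j^{\gamma/(\gamma-1)}=0,\qquad\hat g_j(T)=1.
\end{equation}

\begin{corollary}\label{printed}
The system \eqref{old} has a unique positive solution.
\begin{itemize}
\item[\rm(i)] Under accumulated discounting, the $\hat C$-policy is subgame perfect.
\item[\rm(ii)] Under frozen discounting, it is subgame perfect if
\begin{equation}\label{noswitch}
\lambda_{ij}(\rho_i-\rho_j)=0\quad\text{for all }i,j\in\cS.
\end{equation}
If $\cS$ has two states, or if the chain is irreducible, \eqref{noswitch} is also necessary.
\end{itemize}
\end{corollary}

See Appendix C for the proof.

In particular, the printed theorem fails in the power utility examples of \cite[Section 4]{PZ11}, where the discount rates are $0.9$ and $0.3$ and both transition rates are positive. The error enters in Lemma 6.1 of that paper. The computation there produces the coupling term $\sum_j\lambda_{ij}g_{ij}U(x)$, but it is recorded as $\sum_j\lambda_{ij}v(t,x,j)=\sum_j\lambda_{ij}g_{jj}U(x)$.

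\begin{remark}\label{open}
The definition displayed in \cite{PZ11} could also be read as leaving the processes $\bar\pi,\bar c$ themselves unchanged after $t+\epsilon$. This does not rescue the printed theorem. Under that reading it fails whenever $\cS=\{i,j\}$, $\rho_i<\rho_j$ and $\lambda_{ij}>0$, as Appendix D shows.
\end{remark}

\section{Appendix}

Throughout, the model starts at time $t$ with wealth $x$. We write $\E$ for the expectation and $\E[\,\cdot\,|J]$ for conditioning on the whole path of the chain. The letter $K$ denotes constants that depend only on the data of the model.

\subsection{The budget constraint given the Markov chain}

Define the state price density and the cost of an admissible strategy by
\[
H(s)\triangleq\exp\Big(-\int_t^s\big(r+\tfrac12\theta^2\big)-\int_t^s\theta\,dW\Big),\qquad
N(s)\triangleq H(s)X(s)+\int_t^sHc\,du.
\]
By independence, $W$ is still a Brownian motion in the filtration $\cF_s\vee\sigma(J)$. The product rule gives $dN=H(\sigma\pi-\theta X)\,dW$. Thus $N$ is a nonnegative local martingale in that filtration, hence a supermartingale, and
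\begin{equation}\label{budget}
\E[N(s)|J]\leq x.
\end{equation}

For a $C$-policy, put $p=\theta/(1-\gamma)$. The solution of \eqref{wealth} is
\[
\bar X(s)=x\exp\Big(\int_t^s\big(r+\theta p-\tfrac12p^2-C\big)+\int_t^sp\,dW\Big).
\]
The coefficients are bounded, so the policy is admissible, and $\sup_s\bar X(s)^q$ is integrable for every real $q$ by Doob's inequality. Moreover
\begin{equation}\label{ident}
U'(\bar X(s))=x^{\gamma-1}H(s)\,e^{\int_t^s(a+(1-\gamma)C)},\qquad
\E[H(s)\bar X(s)|J]=x\,e^{-\int_t^sC}.
\end{equation}
The first identity follows by comparing exponents. The second holds because $H\bar X$ is $xe^{-\int C}$ times the stochastic exponential of $\int(p-\theta)\,dW$, whose integrand is deterministic given $J$. It shows that the cost $\bar N$ of the $C$-policy exhausts the budget:
\begin{equation}\label{tight}
\E[\bar N(s)|J]=x\,e^{-\int_t^sC}+x\int_t^sC\,e^{-\int_t^uC}\,du=x.
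\end{equation}

\subsection{A. Proof of Lemma \ref{value}}

(i) Fix $i$, and put $b(s,j)\triangleq a(s,j)-\rho_{ij}-\gamma C(s,j)$. Since $\bar X^\gamma=U'(\bar X)\bar X$, the identities \eqref{ident} give
\begin{equation}\label{moment}
\E[D_i(t,s)\bar X(s)^\gamma|J]=x^\gamma e^{\int_t^sb}.
\end{equation}
The expected utility in the lemma is therefore $U(x)$ times the positive number
\[
\E\Big[\int_t^Te^{\int_t^sb}\,C^\gamma\,ds+e^{\int_t^Tb}\Big],\qquad\text{where }J(t)=j.
\]
This number is $g_{ij}(t)$. Indeed, by Dynkin's formula for the finite chain $J$ and by \eqref{ode}, the bounded process
\[
e^{\int_t^sb}\,g_{iJ(s)}(s)+\int_t^se^{\int_t^ub}\,C^\gamma\,du
\]
is a martingale.

(ii) Eliminate $C$ from \eqref{ode} by means of \eqref{foc}. The resulting ODE is locally Lipschitz in $g$ on the open positive orthant, so it has a unique maximal solution backward from $T$. It suffices to keep this solution in a compact subset of the orthant.

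Note that $C(t,j)^\gamma=C(t,j)g_{jj}$. In the equation for $g_{jj}$, the terms containing $C$ thus add up to $(1-\gamma)C^\gamma>0$. Since $\lambda_{jk}\geq0$ for $k\neq j$, we get $g_{jj}'\leq Kg_{jj}$, and hence $g_{jj}\geq e^{-KT}$. By \eqref{foc}, $C$ is bounded above. Now \eqref{ode} gives, for all $i,j$,
\[
g_{ij}'\leq Kg_{ij},\qquad |g_{ij}'|\leq K\max_{k,l}g_{kl}.
\]
The first inequality bounds each $g_{ij}$ away from zero. The second bounds it above, by Gronwall's inequality. \hfill$\square$

\subsection{B. Proof of Theorem \ref{main}}

Let $J(t)=i$, let $b$ be as in Appendix A, and write
\[
\tau=t+\epsilon,\qquad D(s)=D_i(t,s),\qquad G=g_{iJ(\tau)}(\tau).
\]
Both strategies follow \eqref{policy} after $\tau$. Condition on $\cF_\tau$, and use the Markov property and Lemma \ref{value}(i). The left side of \eqref{bound} becomes $\E\Delta$, where
\begin{equation}\label{gain}
\Delta\triangleq\int_t^\tau D\,[U(c)-U(\bar c)]\,ds+D(\tau)G\,[U(X(\tau))-U(\bar X(\tau))].
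\end{equation}
The conditioning is legitimate because the terms with $c$ and $X$ have one sign and the barred terms are integrable.

\medskip\noindent{\bf Sufficiency.}
For $z\geq0$ and $w,R>0$ we have
\begin{equation}\label{young}
U(z)-U(w)\leq R\,U'(w)(z-w)+w^\gamma\phi(R),
\end{equation}
where $\phi(R)\triangleq R-1+\frac{1-\gamma}{\gamma}\big(R^{\gamma/(\gamma-1)}-1\big)$. Indeed, the concave function $U(z)-RU'(w)z$ is largest at $z=R^{1/(\gamma-1)}w$, where \eqref{young} is an equality. The function $\phi$ is smooth and $\phi(1)=0$.

Assume \eqref{foc}, and define for $s\in[t,\tau]$
\[
y\triangleq x^{\gamma-1}G\,e^{\int_t^\tau(b+C)},\qquad
R(s)\triangleq\frac{G}{g_{J(s)J(s)}(s)}\,e^{\int_s^\tau(b+C)}.
\]
These are bounded positive functions of the path of $J$ alone. By \eqref{ident} and \eqref{foc},
\[
D(\tau)G\,U'(\bar X(\tau))=yH(\tau),\qquad D(s)R(s)\,U'(\bar c(s))=yH(s).
\]
Apply \eqref{young} with $R=R(s)$ to the integrand in \eqref{gain}, and with $R=1$ to the last term. This yields
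\[
\Delta\leq y\,[N(\tau)-\bar N(\tau)]+\int_t^\tau D\,\bar c^{\,\gamma}\phi(R)\,ds.
\]
Now condition on $J$. The first term has nonpositive conditional mean, by \eqref{budget} and \eqref{tight}. In the second, $\E[D\bar c^{\,\gamma}|J]\leq Kx^\gamma$ by \eqref{moment}. Also $|\phi(R)|\leq K|R-1|$, since $R$ stays in a compact subset of $(0,\infty)$ that depends only on the data. Therefore
\[
\E\Delta\leq Kx^\gamma\int_t^\tau\E|R(s)-1|\,ds.
\]
If $J$ does not jump in $[t,\tau]$, the fraction in $R(s)$ is $g_{ii}(\tau)/g_{ii}(s)$. Then $|R(s)-1|\leq K\epsilon$, because $g_{ii}$ is positive and continuously differentiable on $[0,T]$. A jump has probability at most $|\lambda_{ii}|\epsilon$. Hence $\E|R(s)-1|\leq K\epsilon$. This proves \eqref{bound}, and with it subgame perfection.

\medskip\noindent{\bf Necessity.}
Fix $z>0$, and deviate by using the constant $z$ in place of $C$ in \eqref{policy}. On $[t,\tau]$ we then have $X(s)=\bar X(s)e^{\int_t^s(C-z)}$ and $c=zX$. So $|\Delta|/\epsilon$ is dominated by a constant multiple of $\sup_s\bar X(s)^\gamma$, and right-continuity of the paths gives
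\[
\lim_{\epsilon\downarrow0}\frac{\E\Delta}{\epsilon}
=x^\gamma\big[U(z)-U(C(t,i))-g_{ii}(t)\,(z-C(t,i))\big].
\]
If the $C$-policy is subgame perfect, this function of $z$ is nonpositive. It vanishes at $z=C(t,i)$, so its derivative vanishes there. This is \eqref{foc} for $t<T$, and the case $t=T$ follows by continuity. \hfill$\square$

\subsection{C. Proof of Corollary \ref{printed}}

If $\rho_{ij}=\rho_j$, the linear system \eqref{ode} is the same for each $i$, so $g_{ij}$ does not depend on $i$. Then \eqref{ode}--\eqref{foc} is equivalent to \eqref{old}. Lemma \ref{value}(ii) gives existence and uniqueness, and Theorem \ref{main} gives (i).

Under \eqref{noswitch} the process $\rho_{J(s)}$ is almost surely constant. The frozen and accumulated criteria then coincide, which proves the first part of (ii).

Conversely, suppose that the $\hat C$-policy is subgame perfect under frozen discounting. Let $g$ solve \eqref{ode} with $C=\hat C$ and $\rho_{ij}=\rho_i$. Theorem \ref{main} gives $g_{ii}=\hat g_i$. Subtracting the equation for $\hat g_i$ from the equation for $g_{ii}$ leaves
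\begin{equation}\label{diff}
\sum_{j}\lambda_{ij}\,[g_{ij}(t)-\hat g_j(t)]=0,\qquad t\in[0,T].
\end{equation}
At $t=T$ the functions $g_{ij}$, $\hat g_j$ and $\hat C$ all equal $1$, so \eqref{ode} and \eqref{old} give $g_{ij}'(T)-\hat g_j'(T)=\rho_i-\rho_j$. Differentiating \eqref{diff} at $T$, we obtain
\[
\sum_j\lambda_{ij}(\rho_i-\rho_j)=0\qquad\text{for every }i.
\]
For two states this is \eqref{noswitch}. In general, it shows that the chain cannot leave the set of states where $\rho_i$ is largest. If the chain is irreducible, all the $\rho_i$ are therefore equal. \hfill$\square$

\subsection{D. Proof of Remark \ref{open}}

Start the $\hat C$-policy at $t<T$ in regime $i$, and fix $z\in(0,1)$. Keep the process $\bar\pi$. Consume $z\bar c$ on $[t,t+\epsilon]$ and $\bar c$ afterwards. Terminal wealth rises by $(1-z)\int_t^{t+\epsilon}e^{\int_s^Tr}\bar c(s)\,ds$.

We use dominated convergence, \eqref{ident} and $\E[H(T)e^{\int_t^Tr}|J]=1$. Under frozen discounting, the gain divided by $\epsilon$ tends to
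\[
\bar c(t)^\gamma\Big[U(z)-U(1)+(1-z)\frac{m}{\hat g_i(t)}\Big],\qquad
m\triangleq\E\,e^{\int_t^T(a+(1-\gamma)\hat C-\rho_i)}.
\]
The last term of \eqref{old} equals $(1-\gamma)\hat C\hat g_j$, so Dynkin's formula gives
\[
\hat g_i(t)=\E\,e^{\int_t^T(a+(1-\gamma)\hat C-\rho_J)}.
\]
Since $\rho_i<\rho_j$ and $\lambda_{ij}>0$, we have $m>\hat g_i(t)$. As $U'(1)=1$, the limit above is positive for $z$ close to $1$. \hfill$\square$

\end{document}
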